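# The Price of Arbitrary Loss Functions in Over-Parameterized Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu, Li and Song proved that gradient descent (GD) trains deep ReLU networks of polynomial width, and extended their theory from the square loss to all smooth losses. The extension multiplies the width by $\varepsilon^{-1}$ for non-convex losses, by $\sigma^{-2}$ for $\sigma$-gradient dominant losses, and by $\log\varepsilon^{-1}$ for convex losses. We show that the best possible factors are $\widetilde\Theta(\varepsilon^{-2})$, $\widetilde\Theta(\sigma^{-1})$ and $1$.

For the lower bound, we construct a bounded smooth loss whose stationary points are all global minima. Below width $\varepsilon^{-2}/\mathsf{poly}(\log\log\varepsilon^{-1})$, GD *never* reaches an $\varepsilon$-stationary output of this loss. The published factor $\varepsilon^{-1}$ is therefore incorrect. The same example shows that $\sigma^{-1}$ is necessary, up to the same lower-order factor.

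We then prove that no such example can be convex. One network of polynomial width minimizes, to every accuracy, every smooth convex loss with a minimizer of bounded norm. The proof shows that linearization errors cancel along the trajectory, and that convex descent paths have polynomially bounded quadratic variation.

# 1 Introduction

Over-parameterization theory explains why a wide network, trained from random initialization, can fit its data. Most of it concerns the square loss or the logistic loss. A distinctive claim of Allen-Zhu, Li and Song [1, Theorem 6] is that the loss $f$ hardly matters. For any smooth $f$, training the *weights* produces an *output* at which $\nabla f$ is small. This is much stronger than stationarity in the weights, which a dead network also achieves.

This generality has a cost. For the square loss, the authors removed all dependence of the width on the accuracy $\varepsilon$ after the first version of their paper. For general convex and non-convex losses, the dependence remains. We ask:

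*Must the width grow with the accuracy, even if GD may run forever?*

*If so, for which losses, and how fast?*

## 1.1 Our Result

The table lists the factor by which each class of losses multiplies the polynomial width. Logarithms are suppressed in the first two rows.

| Loss | Stated in [1] | Sufficient | Necessary |
|---|---|---|---|
| non-convex | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\sigma$-gradient dominant | $\sigma^{-2}$ | $\sigma^{-1}$ | $\sigma^{-1}$ |
| convex | $\log\varepsilon^{-1}$ | $1$ | $1$ |

**Our Contributions.**

- We prove the lower bounds in the first two rows. They describe the entire run of GD, however far it moves from initialization. They also show that the output dimension $d$ must multiply these factors.
- We remove $\varepsilon$ from the width for convex losses, at every depth, while keeping the width polynomial in all other parameters. We also drop the assumption of [1, Appendix A] that the outputs stay within bounded distance of a minimizer.
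- As a tool, we show that GD on a smooth convex function in $\mathbb R^N$ has 2-variation at most $\widetilde O(N)$ times its diameter. The known dimension-only bounds on its length are exponential in $N$.

The upper bounds in the first two rows follow from a standard argument, which we include to show tightness.

**Scope.** The lower bound uses one trained layer. This rules out every width of the form $\mathsf{poly}(n,L,\delta^{-1},d)\cdot\varepsilon^{-2+\gamma}$ with $\gamma>0$. We do not know whether it holds for each fixed $L\ge2$, where inactive neurons can be revived by the layers below. The polynomial in our convex result has large degree.

## 1.2 Other Related Works

Zou and Gu [20] improved the polynomials of [1] for the square loss. Our Theorem 2 uses the telescoping bound on path length found there and in [16]. Chizat, Oyallon and Bach [7] control lazy training of smooth models for all time when the loss is strongly convex, and over a finite horizon otherwise. The widths in [5, 6, 13] for the logistic loss depend on the accuracy. We know of no earlier accuracy-independent width for general convex losses.

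GD is known to fail on certain data for shallow ReLU networks [4, 12], and inactive units are a familiar trap [14]. Those results do not give a threshold for the width in terms of the accuracy.

Convex descent curves have finite length [9, 11, 15]. Our length estimate adapts the argument of Daniilidis et al. [9, 10]. We have not seen our bound on their 2-variation elsewhere. Discrete variation norms have been applied to networks along the depth direction [2], whereas we apply them along training time.

# 2 Preliminaries

We use the model of [1]. The inputs $x_1,\dots,x_n$ are unit vectors with last coordinate $1/\sqrt2$ and pairwise distances at least $\delta$, where $\delta\le 1/(CL)$. With $\phi$ the ReLU,
$$h_{i,0}=\phi(Ax_i),\qquad g_{i,\ell}=W_\ell h_{i,\ell-1},\qquad h_{i,\ell}=\phi(g_{i,\ell})\quad(\ell\in[L]),\qquad y_i=Bh_{i,L}\in\mathbb R^d .$$
All hidden layers have width $m$. The entries of $A$ and $W_\ell$ are initialized independently from $\mathcal N(0,2/m)$, and those of $B$ from $\mathcal N(0,1/d)$. Only $W=(W_1,\dots,W_L)$ is trained. A superscript $0$ denotes initialization.

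Let $D_{i,\ell}=\mathrm{diag}(\mathbb 1[g_{i,\ell}\ge0])$. A *neuron* is a pair $(\ell,k)\in[L]\times[m]$. Its $n$ *gates* are the entries $(D_{i,\ell})_{kk}$.

The letters $C$ and $c_0$ denote large and small absolute constants. The letter $M$ denotes a fixed polynomial in $n,L,\delta^{-1},\log m$ that may change from line to line.

For a sequence $X$ in a Euclidean space and an integer interval $I=[s,t]$, write $\Delta_IX=X_t-X_s$ and $\Delta_rX=X_{r+1}-X_r$. Let $\mathrm{diam}_I(X)$ be the diameter of $\{X_r:r\in I\}$, and define
$$\mathrm{len}_I(X)=\sum_{s\le r<t}\|\Delta_rX\|,\qquad V_I(X)^2=\max\sum_j\|\Delta_{I_j}X\|^2 .$$
The maximum is over families of non-overlapping subintervals of $I$. The *2-variation* $V_I$ is a seminorm, and $\sum_jV_{I_j}^2\le V_I^2$ for any such family. Consequently,
$$\|\Delta_IZ\|\le aV_I(X)\text{ for all }I\quad\Longrightarrow\quad V_I(Z)\le aV_I(X)\text{ for all }I.\tag{2.1}$$

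## 2.1 Objective and Gradient

The objective is $F(W)=f(y)$, where $y=(y_1,\dots,y_n)$ and $f:\mathbb R^{nd}\to\mathbb R$ is 1-smooth, meaning that $\nabla f$ is 1-Lipschitz. This includes sums of per-sample losses. We call $f$ *$\sigma$-gradient dominant* if $\|\nabla f\|^2\ge\sigma(f-\inf f)$.

Put $\zeta=\sqrt{m/2d}$ and $W_{L+1}=B/\zeta$, so that $W_{L+1}$ also has entries of variance $2/m$. The normalized outputs are $o_i=g_{i,L+1}=y_i/\zeta$. Let $u=-\eta\zeta\nabla f(y)$. A GD step with learning rate $\eta$ is
$$p_{i,L+1}=u_i,\qquad q_{i,\ell}=W_{\ell+1}^\top p_{i,\ell+1},\qquad p_{i,\ell}=D_{i,\ell}q_{i,\ell},\qquad W_\ell\leftarrow W_\ell+\sum_ip_{i,\ell}h_{i,\ell-1}^\top.\tag{2.2}$$
We abbreviate this as $W\leftarrow W+\nabla o(W)^\top u$. The initial tangent kernel is $K=\nabla o(W^0)\nabla o(W^0)^\top$. Lemma 7.2 provides $\kappa=\mathsf{poly}(n,L,\delta^{-1})$ such that the eigenvalues of $K$ lie in $[1/\kappa,\kappa]$.

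# 3 Our Results and Techniques

**Theorem 1** (lower bound). *Let $n=L=1$, let $\varepsilon$ be sufficiently small, and let $2\le d\le1/\varepsilon$. Put*
$$m^*=\frac{c_0\,d}{\varepsilon^{2}(\log\log\varepsilon^{-1})^{4}} .$$
*There are 1-smooth losses $f_1,f_2\ge0$, all of whose stationary points are global minima of value $0$, with the following properties.*

- *$f_1\le1$ everywhere.*
- *$f_2(0)=16$, and $f_2$ is $\sigma$-gradient dominant with $\sigma=\varepsilon^2$.*
- *For every $m\le m^*$, the following holds with probability $1-O(e^{-\Omega(m)}+\varepsilon^2)$. For $f\in\{f_1,f_2\}$ and any sequence of learning rates in $[0,m^*/m]$, every iterate of GD satisfies $\|\nabla f(y)\|>\varepsilon$ and $f(y)\ge4/5$.*

The learning rates in [1] are $O(d/m)$, well inside this range, and SGD equals GD when $n=1$. Thus $f_1$ contradicts the non-convex case of [1, Theorem 6].

*Remark.* The obstacle is not expressive power. The losses depend on two output coordinates. With probability $1-e^{-\Omega(m)}$, the corresponding parts of the columns of $B$ positively span the plane, so some weights attain loss $0$.

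**Theorem 2** (matching upper bounds). *Let $\eta=d/(\kappa m)$. With probability $1-e^{-\Omega(\log^2m)}$, the following hold for every 1-smooth $f$ with $F(W^0)-\inf f\le\Gamma$.*

- *If $m\ge Md(1+\Gamma^2/\varepsilon^2)$, then GD reaches $\|\nabla f(y)\|\le\varepsilon$ within $\lceil4\kappa^2\Gamma/\varepsilon^2\rceil$ iterations.*
- *If $f$ is $\sigma$-gradient dominant and $m\ge Md(1+\Gamma/\sigma)$, then $F(W^t)-\inf f\le\Gamma e^{-\sigma t/4\kappa^2}$ for all $t$.*

**Theorem 3** (convex losses). *Let $m\ge\mathsf{poly}(n,L,\delta^{-1},d,R_*)$ and $\eta=d/(\kappa m)$. With probability at least $1-1/m$, the following holds for every convex 1-smooth $f$ having a minimizer $y^*$ with $\|y^*\|\le R_*$. The weights converge, and*
$$F(W^T)-f(y^*)\le\frac{6\kappa^2\|y^0-y^*\|^2}{T}\qquad\text{for all }T\ge1 .$$

# 4 Conceptual Messages and Technical Theorems

## 4.1 Large Outputs Can Wind Only a Few Times

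The next theorem models one trained layer with one input and two outputs. The path $U$ is the accumulated update, and it may be arbitrary.

**Theorem 4** (winding). *Let $g^0\in\mathbb R^m$ and $B_1,\dots,B_m\in\mathbb R^2$ satisfy $\|\phi(g^0)\|\le2$ and $\sum_k\|B_k\|^2\le R^2/32$, where $R>0$. Let $U:[0,\infty)\to\mathbb R^2$ be continuous with $U(0)=0$, and put $g_k(\tau)=g_k^0+\langle B_k,U(\tau)\rangle$. Call $k$ alive at time $\tau$ if $g_k\ge0$ on $[0,\tau]$, and define the continuous path*
$$z(\tau)=\sum_{k\text{ alive}}g_k(\tau)B_k .$$
*Suppose that on some time interval $\|z\|\ge R$ and the argument of $z$ increases by $3\pi J$, for an integer $J\ge1$. Then $\min_k\|B_k\|^2\le R^2\,2^{-2^J}$.*

For Gaussian $B_k$ and polynomially bounded $R$, this permits only $O(\log\log m)$ turns.

## 4.2 Convex Descent Has Small Quadratic Variation

**Theorem 5** (convex paths). *Let $G:\mathbb R^N\to\mathbb R$ be convex and $\frac12$-smooth, with a minimizer $z^*$. Let $H\ge1$ be an integer and let $0<\theta\le c_0/(NH)^2$. Suppose*
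$$z_{r+1}=z_r-\nabla G(z_r)+\Delta_re\qquad(0\le r<T),$$
*and that every $I\subseteq[0,T]$ satisfies $V_I(e)\le\theta V_I(z)$ and $\mathrm{len}_I(z)\le2^HV_I(z)$. Then $G(z_r)$ is non-increasing, and:*

*(a) $V_I(z)\le C\sqrt{NH}\,\mathrm{diam}_I(z)$ for all $I$;*

*(b) $\mathrm{len}_I(z)\le(12\sqrt N)^{N+1}\mathrm{diam}_I(z)$ for all $I$;*

*(c) $\mathrm{diam}_{[0,T]}(z)\le3\|z_0-z^*\|$ and $G(z_T)-G(z^*)\le3\|z_0-z^*\|^2/T$.*

The bound in (b) does not involve $H$, so it can be fed back into the hypothesis. For exact GD this gives $V_I(z)\le CN\sqrt{\log 2N}\,\mathrm{diam}_I(z)$.

# 5 Proof Overview

**Step 1: a spiral corridor.** We twist a quadratic loss so that its sublevel set winds $\Theta(\log\log\varepsilon^{-1})$ times around the origin, at radius about $1/\varepsilon$. GD cannot leave this corridor because the loss does not increase. By Theorem 4, it cannot reach the far end either.

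**Step 2: path length.** Near initialization, the weights move by at most $M\sqrt{d/m}$ times the length of the output path. This proves Theorem 2. For convex losses, however, the available length bounds either grow with $1/\varepsilon$ or are exponential in $nd$.

**Step 3: cancellation.** We bound the accumulated linearization error by the 2-variation of the updates. Their length enters only through its logarithm. The difficulty is that a gate can switch arbitrarily often. We show that switching neurons barely interact, and that the switches of a single neuron cancel.

**Step 4: induction.** Step 3 supplies the error hypothesis of Theorem 5. In return, Theorem 5 bounds both the 2-variation and the logarithm of the length by polynomials. These bounds allow Step 3 to be applied for one more iteration.

# Detailed Proofs

- Section 6 proves Theorems 4 and 1, and uses none of the later sections.
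- Section 7 collects properties of the initialization, and Section 8 deduces Theorem 2.
- Section 9 proves Theorem 5.
- Section 10 proves the cancellation estimate, and Section 11 deduces Theorem 3.

# 6 Theorem 1: The Lower Bound

## 6.1 Proof of Theorem 4

Divide the interval into $J$ rounds, in each of which the argument of $z$ increases by $3\pi$. Let $S$ and $S'$ be the sums of $\|B_k\|^2$ over the neurons alive at the start and at the end of a round. We claim that
$$S\le R^2/16\quad\Longrightarrow\quad \frac{16S'}{R^2}\le\Big(\frac{16S}{R^2}\Big)^2.\tag{6.1}$$
Initially $16S/R^2\le1/2$, and some neuron is alive at the end because $z\ne0$. So (6.1) proves the theorem.

At any time in the round, let $h$ be the vector of values $g_k$ of the alive neurons. Cauchy–Schwarz gives $R\le\|z\|\le\sqrt S\|h\|$, so $\|h\|\ge4$. Alive neurons have $g_k^0\ge0$, and hence
$$\langle z,U\rangle=\sum_{k\text{ alive}}g_k(g_k-g_k^0)\ge\|h\|^2-2\|h\|\ge\frac{\|h\|^2}2\ge\|z\|\,\frac R{2S}.\tag{6.2}$$

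Fix a unit vector $v$, and let $v^\perp$ be its rotation by $\pi/2$. Since the argument increases by $3\pi$, there is a subinterval on which $z/\|z\|$ moves from $-v^\perp$ to $v^\perp$ while $\langle z,v\rangle\ge0$. By (6.2), $\langle U,v^\perp\rangle$ is negative at its start and positive at its end. At some intermediate time we therefore have $U=av$, and (6.2) forces $a\ge R/(2S)$.

Take $v=-B_k/\|B_k\|$ for a neuron with $B_k\neq0$ that survives the round. Survival requires $g_k^0\ge\|B_k\|R/(2S)$. Squaring and summing gives $S'\le4S^2\|\phi(g^0)\|^2/R^2\le16S^2/R^2$, which is (6.1). ∎

## 6.2 Proof of Theorem 1

**The losses.** Put $J=\lceil\log_2\log_2\varepsilon^{-1}\rceil+3$, so that $2^{-2^J}\le\varepsilon^8$. Choose a smooth function $\psi$ that equals $0$ on $(-\infty,1]$, equals $3\pi J+\pi$ on $[2,\infty)$, and satisfies $|\psi'|,|\psi''|\le CJ$. Identify $\mathbb R^2$ with $\mathbb C$, and define
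$$\mathcal T(w)=e^{-\mathrm i\psi(|w|)}w,\qquad G(w)=|\mathcal T(w)-4|^2 .$$
The inverse of $\mathcal T$ is $w\mapsto e^{\mathrm i\psi(|w|)}w$, and both maps have derivatives of norm $O(J)$. The second derivative of $\mathcal T$ is $O(J^2)$ and vanishes outside $1\le|w|\le2$. It follows that
$$\frac{\sqrt G}{CJ}\le\|\nabla G\|\le CJ\sqrt G,\qquad\|\nabla^2G\|\le CJ^2.\tag{6.3}$$

Let $R=1/(C_1J\varepsilon)$ for a large constant $C_1$, and let $z$ denote the first two coordinates of $y$. Set
$$f_2(y)=G(z/R),\qquad f_1=\frac{f_2}{1+f_2}.$$
By (6.3), both losses have smoothness constant $\lambda=O(J^4\varepsilon^2)\le1$, and their gradients vanish only where $G=0$. For large $C_1$, the loss $f_2$ is $\varepsilon^2$-gradient dominant.

When $\|z\|\le2R$ we have $4\le G(z/R)\le36$. In that region both losses are at least $4/5$ and, for large $C_1$, have gradient norm above $\varepsilon$. It remains to show that GD never leaves the region.

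**The initialization.** We drop the sample index. Let $B_k\in\mathbb R^2$ consist of the first two entries of column $k$ of $B$. Put $\alpha=\|h_0\|^2$ and $g^0=W_1^0h_0$. With probability $1-O(e^{-\Omega(m)}+\varepsilon^2)$,
$$\alpha\le2,\quad\|\phi(g^0)\|\le2,\quad\sum_k\|B_k\|^2\le\frac{4m}d,\quad\|z(0)\|\le\frac R{10},\quad\min_k\|B_k\|^2>R^2\varepsilon^8 .$$
The first four statements are Gaussian tail bounds. The last fails with probability at most $mdR^2\varepsilon^8\le\varepsilon^2$. For small $c_0$, the assumption $m\le m^*$ gives $4m/d\le R^2/32$.

**The dynamics.** Step $t$ adds $\langle B_k,v_t\rangle$ to every non-negative pre-activation, where $v_t=-\eta_t\alpha\nabla_zf$. Negative pre-activations never change again. Let $U$ interpolate the partial sums of the $v_t$ linearly. The path $z(\tau)$ of Theorem 4 then agrees with GD at integer times.

For $\tau\in[t,t+1]$ we have $z(\tau)-z(t)=Pv_t$, where $P=\sum_k\theta_kB_kB_k^\top$ for some $\theta_k\in[0,1]$. In particular $0\preceq P\preceq(4m/d)\mathrm{Id}$. Smoothness gives
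$$f(z(\tau))\le f(z(t))-\eta_t\alpha\Big(1-\frac{2\lambda\eta_t\alpha m}d\Big)\nabla_zf^\top P\,\nabla_zf\le f(z(t)),$$
because $\eta_tm\le m^*$ and $c_0$ is small. Thus $w=z/R$ satisfies $G(w)\le4.1^2<17$ at all real times.

**The corridor.** We have $G(w)=|w|^2-8\,\mathrm{Re}\,\mathcal T(w)+16$. So along the path, $|w|\ge1$ implies $\mathrm{Re}\,\mathcal T(w)>0$.

Suppose $|w|$ reaches $2$, and consider the preceding passage from $|w|=1$ to $|w|=2$ inside the annulus. On this passage, $\psi(|w|)+\mathrm{Arg}\,\mathcal T(w)$ is a continuous argument of $w$, and its second term lies in $(-\pi/2,\pi/2)$. The argument therefore increases by more than $3\pi J$. Theorem 4 gives $\min_k\|B_k\|^2\le R^2\varepsilon^8$, a contradiction. ∎

# 7 Properties at Random Initialization

## 7.1 Forward and Backward Propagation

We use the following results of [1], which do not depend on the loss.

**Fact 7.1** ([1, Lemmas 7.1, 7.5, 8.2, 8.6, 8.7]). *Let $\omega\le1/(CL^6\log^3m)$ and $m\omega^{2/3}\ge Md$. With probability $1-e^{-\Omega(\log^2m)}$, the following hold for all samples and hidden layers.*

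*(a) $\|h^0_{i,\ell}\|\in[0.9,1.1]$. For $j\ne i$, the component of $h^0_{j,\ell}$ orthogonal to $h^0_{i,\ell}$ has norm at least $\delta/2$.*

*(b) Throughout the ball $\max_\ell\|W_\ell-W_\ell^0\|_2\le\omega$:*

- *$\|h_{i,\ell}-h^0_{i,\ell}\|\le O(\omega L^{5/2}\sqrt{\log m})$;*
- *$\|W_\ell D_{i,\ell-1}\cdots D_{i,a}W_a\|_2\le O(\sqrt L)$;*
- *$W_{L+1}D_{i,L}W_L\cdots W_{a+1}D_{i,a}$ is within $O(\omega^{1/3}L^2\sqrt{\log m})$ of its initial value in spectral norm.*

With the same probability, $\|W_{L+1}\|_2\le3$. Hence in the ball, the Jacobians of $g$ and $h$ with respect to $W$ have norm at most $M$, and $\|\nabla o(W)-\nabla o(W^0)\|\le M\omega^{1/3}$.

Along a segment of weights, all pre-activations are piecewise polynomial, so we may integrate these Jacobians. A step (2.2) starting in the ball has $\|p\|,\|q\|,\|\Delta W\|_F\le M\|u\|$. If it also ends in the ball, then
$$\|\Delta g\|,\|\Delta h\|\le M\|u\|,\qquad\|\Delta o-Ku\|\le M\omega^{1/3}\|u\|.\tag{7.1}$$

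For the rest of this section, all quantities are at initialization. Let $\Sigma_\ell=(\langle h_{i,\ell},h_{j,\ell}\rangle)_{i,j}$.

**Lemma 7.2.** *There is $\kappa=\mathsf{poly}(n,L,\delta^{-1})$ such that, if $m\ge Md$, then with probability $1-e^{-\Omega(\log^2m)}$ all eigenvalues of $\Sigma_0,\dots,\Sigma_L$ and $K$ lie in $[1/\kappa,\kappa]$.*

*Proof.* The upper bounds follow from Fact 7.1. For the lower bounds we use the Hadamard-power argument of [17].

Condition on the layers below $\ell$. Their outputs (the inputs, if $\ell=0$) have cosines satisfying $\rho_{ij}^2\le1-\delta^2/5$ for $i\ne j$. Up to diagonal scaling by their norms, $\mathbb E\Sigma_\ell$ has the entries of the arc-cosine kernel [8],
$$\frac{\sqrt{1-\rho_{ij}^2}+\rho_{ij}(\pi-\arccos\rho_{ij})}{\pi}=\sum_{r\ge0}a_r\rho_{ij}^r .$$
This function of $\rho$ has second derivative $1/(\pi\sqrt{1-\rho^2})$. Thus all $a_r\ge0$, and $a_r\ge c_0r^{-5/2}$ for even $r\ge2$.

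Every matrix $(\rho_{ij}^r)$ is positive semidefinite. For the least even $r\ge10\delta^{-2}\log2n$, its off-diagonal entries are at most $1/(2n)$, so its eigenvalues are at least $1/2$. This gives an inverse polynomial lower bound on $\mathbb E\Sigma_\ell$. By Bernstein's inequality, each entry of $\Sigma_\ell$ is within $m^{-1/4}$ of its mean, so the bound transfers to $\Sigma_\ell$.

Finally, keeping only layer $L$ in (2.2) gives
$$u^\top Ku\ge\lambda_{\min}(\Sigma_{L-1})\sum_i\|D_{i,L}W_{L+1}^\top u_i\|^2\ge\tfrac12\lambda_{\min}(\Sigma_{L-1})\|u\|^2 .$$
The last step holds because $D_{i,L}W_{L+1}^\top$ has about $m/2\gg d$ independent Gaussian rows. ∎

## 7.2 Sparse Sets of Neurons Barely Interact

Here and in Sections 10 and 11, $M$ may also depend polynomially on $d$ and $R_*$, and $m$ exceeds a sufficiently large fixed power of $M$. Put $\beta=m^{-1/10}$. Call a vector *sparse* if it has at most $m^{3/4}$ nonzero entries. Every vector in $\mathbb R^d$ is sparse.

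For $1\le a<\ell\le L+1$, define
$$\Phi^i_{\ell,a}=W_\ell D_{i,\ell-1}\cdots D_{i,a+1}W_{a+1},\qquad\Psi^i_{\ell,a}=\Phi^i_{\ell,a}D_{i,a},\qquad\Psi^i_{a,a}=\mathrm{Id}.$$
These matrices have norm at most $M$. The tangent kernel between layers is
$$\mathcal K^{ij}_{\ell,\ell'}=\sum_{a=1}^{\min(\ell,\ell',L)}(\Sigma_{a-1})_{ij}\,\Psi^i_{\ell,a}(\Psi^j_{\ell',a})^\top .$$
The blocks with $\ell=\ell'=L+1$ form $K$.

**Lemma 7.3.** *With probability at least $1-1/(2m)$:*

*(a) At most $Mm^{0.7}$ pre-activations in layers $1,\dots,L$ have absolute value at most $m^{-0.8}$. Each neuron has fewer than $50$ pre-activations of absolute value at most $m^{-0.55}$.*

*(b) $|x^\top\Phi^i_{\ell,a}x'|\le M\beta$ for all sparse unit vectors $x,x'$.*

*(c) There are symmetric $n\times n$ matrices $\Theta_1,\dots,\Theta_L$, with eigenvalues in $[1/M,M]$, such that for all $\ell\le L$, $\ell'\le L+1$ and sparse unit vectors $x,x'$,*
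$$\big|x^\top\mathcal K^{ij}_{\ell,\ell'}x'-\mathbb 1[\ell=\ell']\,(\Theta_\ell)_{ij}\langle x,x'\rangle\big|\le M\beta .$$

*Proof.* (a) Given the lower layers, the pre-activation vectors of the neurons in layer $\ell$ are independent with law $\mathcal N(0,2\Sigma_{\ell-1}/m)$. The first claim is a Chernoff bound. By Lemma 7.2, any $50$ coordinates of one such vector all lie in $[-m^{-0.55},m^{-0.55}]$ with probability at most $Mm^{-2.5}$. A union bound over $Lm\cdot n^{50}$ choices proves the second claim.

For (b) and (c), it suffices to treat fixed $x,x'$ with failure probability $Me^{-\Omega(m\beta^2)}$, apart from the event excluded in Fact 7.1. Indeed, $\frac14$-nets on all pairs of supports have $e^{O(m^{3/4}\log m)}$ elements in total, while $m\beta^2=m^{0.8}$.

(b) If $v$ has norm at most $1$ and is determined by the layers up to $a$, then a Gaussian tail bound in $W_\ell$ gives
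$$|x^\top\Phi^i_{\ell,a}v|\le M\beta.\tag{7.2}$$

(c) By symmetry, assume $\ell\le\ell'$. Put $v_a=(\Psi^i_{\ell,a})^\top x$ and $v'_a=(\Psi^j_{\ell',a})^\top x'$. If $\ell=\ell'$, then $\langle v_\ell,v'_\ell\rangle=\langle x,x'\rangle$. Otherwise $|\langle v_\ell,v'_\ell\rangle|\le M\beta$ by (7.2).

For $a<\ell$ we have $v_a=D_{i,a}W_{a+1}^\top v_{a+1}$, and we use Gaussian conditioning as in [3]. Let $E$ project onto the span of $h_{1,a},\dots,h_{n,a}$. Applying (7.2) to an orthonormal basis of this span gives $\|EW_{a+1}^\top v_{a+1}\|\le M\beta$.

Condition on $W_{a+1}E$ and on all other layers. This fixes every gate, as well as $v_{a+1}$ and $v'_{a+1}$. We may write $W_{a+1}(\mathrm{Id}-E)=\widetilde W(\mathrm{Id}-E)$, where $\widetilde W$ has the law of $W_{a+1}$ and is independent of the conditioning. Since $E$ has rank at most $n$, we also have $\|E\widetilde W^\top v_{a+1}\|\le M\beta$. So $v_a$ is within $M\beta$ of $D_{i,a}\widetilde W^\top v_{a+1}$, and likewise for $v'_a$. Bernstein's inequality now yields
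$$\langle v_a,v'_a\rangle=\pi^a_{ij}\langle v_{a+1},v'_{a+1}\rangle\pm M\beta,\qquad\pi^a_{ij}:=\tfrac2m\mathrm{tr}(D_{i,a}D_{j,a})\in[0,1+\beta].$$
As $(1+\beta)^L\le2$, iterating proves the estimate with
$$\Theta_\ell=\sum_{a=1}^{\ell}\Sigma_{a-1}\circ\pi^a\circ\cdots\circ\pi^{\ell-1},$$
where $\circ$ is the entrywise product. Each $\pi^a$ is a Gram matrix, so every summand is positive semidefinite. The last summand is $\Sigma_{\ell-1}$, and the entries of $\Theta_\ell$ are $O(L)$. This gives the eigenvalue bounds. ∎

# 8 Theorem 2: Matching Upper Bounds

We change variables to
$$z=K^{-1/2}o,\qquad G(z)=\eta f(\zeta K^{1/2}z).\tag{8.1}$$
Then $-\nabla G(z)=K^{1/2}u$. Since $\eta\zeta^2=1/(2\kappa)$, the function $G$ is $\frac12$-smooth and $\|u\|=\|\nabla f\|/(2\kappa\zeta)$.

Choose $\omega=1/M$ so small that (7.1) gives $\|\Delta z+\nabla G\|\le\|\nabla G\|/100$. A step within the ball then decreases $G$ by at least $\|\nabla G\|^2/2$. Writing $F_t=F(W^t)-\inf f$, we get
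$$F_t-F_{t+1}\ge\frac{\|\nabla f\|^2}{4\kappa^2},\qquad\|\Delta_tW\|_F\le\frac M\zeta\cdot\frac{F_t-F_{t+1}}{\|\nabla f\|}.$$
The first inequality gives both rates, provided that the iterates stay in the ball.

While $\|\nabla f\|>\varepsilon$, the second inequality sums to at most $M\Gamma/(\zeta\varepsilon)$. Under gradient dominance, its right side is at most $2M(\sqrt{F_t}-\sqrt{F_{t+1}})/(\zeta\sqrt\sigma)$, which sums to at most $2M\sqrt{\Gamma/\sigma}/\zeta$.

In either case the width assumption makes the total at most $\omega/2$. It also makes the next step at most $\omega/2$. This is because $\|\nabla f\|^2\le2F_t\le2\Gamma$, and we may assume $\varepsilon^2\le2\Gamma$ in the first case and $\sigma\le2$ in the second. By induction, the iterates stay in the ball. ∎

# 9 Theorem 5: Convex Paths

## 9.1 Auxiliary Lemma

The following are discrete forms of Young's inequality [19] at the critical exponent, and of the Rademacher–Menshov maximal inequality.

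**Lemma 9.1.** *Suppose $\|\Delta_rX\|,\|\Delta_rY\|\le w_r$ on $I=[s,t]$, and let $w=\sum_rw_r$. For every integer $H\ge1$:*

*(a) If $\mathcal B$ is a bilinear map of norm at most $1$, then*
$$\Big\|\sum_{s\le r<t}\mathcal B(X_r-X_s,\Delta_rY)\Big\|\le2HV_I(X)V_I(Y)+2^{-H}w^2 .$$

*(b) If the coordinates of $X$ are partitioned into blocks $X^k$, then*
$$\Big(\sum_k\mathrm{diam}_I(X^k)^2\Big)^{1/2}\le2HV_I(X)+2^{1-H/2}w .$$

*Proof.* Remove a step $r$ such that $[s,r]$ and $[r+1,t]$ each have weight at most $w/2$, and recurse for $H$ levels. The squared weights of the leaves sum to at most $2^{-H}w^2$.

(a) The sum over $[s,t]$ equals the corresponding sums over its two children, plus
$$\mathcal B(X_r-X_s,\Delta_rY)+\mathcal B(X_{r+1}-X_s,Y_t-Y_{r+1}).$$
These two terms have total norm at most $2V_{[s,t]}(X)V_{[s,t]}(Y)$. By Cauchy–Schwarz, each level contributes at most $2V_I(X)V_I(Y)$. Each leaf contributes at most its squared weight.

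(b) Every difference $X_{t'}-X_s$ is a sum of at most one increment of the form $\Delta_{[s',r+1]}X$ from each level, and one increment inside a leaf. For each block, bound the increment at a given level by the $\ell_2$ norm of all such increments at that level. Now take the $\ell_2$ norm over blocks. Each level contributes at most $V_I(X)$. By Minkowski's inequality, the leaves contribute at most $2^{-H/2}w$. Passing to diameters costs a factor of two. ∎

## 9.2 Proof of Theorem 5

Unless indicated otherwise, $V$, $\mathrm{len}$ and $\mathrm{diam}$ refer to $z$. On a single step $\|\Delta_re\|\le\theta\|\Delta_rz\|$, so
$$G(z_r)-G(z_{r+1})\ge(\tfrac34-\theta)\|\Delta_rz\|^2\ge\tfrac23\|\Delta_rz\|^2 .$$
Let $\mu_r(x)=\langle\nabla G(z_r),z_r-x\rangle$. If $G(x)\le G(z_t)$ and $r<t$, convexity gives $\mu_r(x)\ge G(z_r)-G(x)\ge\frac23\|\Delta_rz\|^2$. Expanding the square,
$$\|z_{r+1}-x\|^2-\|z_r-x\|^2\le-\tfrac12\mu_r(x)+2\langle\Delta_re,z_r-x\rangle .$$
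Sum over $s\le r<t$, and apply Lemma 9.1(a) to $z$ and $e/\theta$ with $2H$ levels. This gives
$$\|z_t-x\|^2+\frac12\sum_{s\le r<t}\mu_r(x)\le\|z_s-x\|^2+10H\theta\,V_{[s,t]}\big(\|z_s-x\|+V_{[s,t]}\big).\tag{9.1}$$

**Part (a).** Write $V=V_I$, $\varrho=\mathrm{diam}_I$ and $E=2\varrho^2+40H\theta V^2$. Take non-overlapping subintervals $I_1,I_2,\dots$ of $I$, in order, with increments $v_1,v_2,\dots$.

Let $x$ and $x'$ be the values of $z$ at the left and right endpoints of $I_k$. For every step $r$ of $I$ before $I_k$,
$$\langle\nabla G(z_r),v_k\rangle=\mu_r(x)-\mu_r(x').$$
Both $\mu_r(x)$ and $\mu_r(x')$ are non-negative, and by (9.1) each sums to at most $E$ over these steps. Therefore
$$\sum_{j<k}|\langle v_j-\Delta_{I_j}e,v_k\rangle|\le2E.\tag{9.2}$$

Suppose first that the norms $\|v_j\|$ are within a factor of two of each other, and put $S=\sum_j\|v_j\|^2$. By (9.2), for each $k$,
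$$\sum_{j<k}\langle v_j,v_k\rangle^2\le4E\|v_k\|^2+\|v_k\|^2\sum_j\|v_j\|\,\|\Delta_{I_j}e\|\le(4E+\theta V^2)\|v_k\|^2 .$$
The Gram matrix of the $v_j$ has trace $S$ and rank at most $N$. Hence
$$\frac{S^2}N\le\sum_{j,k}\langle v_j,v_k\rangle^2\le S(\varrho^2+8E+2\theta V^2),$$
which gives $S\le CN(\varrho^2+H\theta V^2)$.

In a general family, the increments of norm above $2^{-H}\varrho$ fall into $H$ such classes. The squares of the remaining increments sum to at most $2^{-H}\varrho\,\mathrm{len}_I\le\varrho V$. Thus
$$V^2\le\varrho V+CNH(\varrho^2+H\theta V^2),$$
and (a) follows from the bound on $\theta$.

**Part (b).** Let $s\le t\le t'$. Applying (9.1) with $x=z_{t'}$, and using (a) with $c_0$ small, we get
$$\|z_t-z_{t'}\|^2\le\|z_s-z_{t'}\|^2+\frac{\mathrm{diam}_{[s,t]}\,\mathrm{diam}_{[s,t']}}{36N}.\tag{9.3}$$
Maximizing over $t$ gives $\mathrm{diam}_{[s,t']}\le2\|z_s-z_{t'}\|+\frac13\mathrm{diam}_{[s,t']}$. So for every interval,
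$$\mathrm{diam}_{[s,t']}\le3\|z_s-z_{t'}\|.\tag{9.4}$$

Fix a step $s$ with $\Delta_sz\ne0$. Substituting (9.4) into (9.3) shows that the unit vectors along $z_t-z_s$, for $t>s$, have pairwise inner products at least $-1/(8N)$. By Carathéodory's theorem, every point in their convex hull has squared norm at least $\frac1{N+1}-\frac1{8N}\ge\frac1{4N}$. Some unit vector therefore has inner product at least $1/(2\sqrt N)$ with all of them.

Round this vector to a point $\chi_s$ of a fixed $\frac1{4\sqrt N}$-net of the sphere, of size at most $(12\sqrt N)^N$. By (9.4), for all $t>s$,
$$\langle\chi_s,z_t-z_s\rangle\ge\frac{\|z_t-z_s\|}{4\sqrt N}\ge\frac{\|\Delta_sz\|}{12\sqrt N}.$$
Take $t$ to be the next step of $I$ with the same net point, or the right endpoint of $I$ if there is none. For each net point, the left sides telescope to at most $\mathrm{diam}_I$. This proves (b).

**Part (c).** Let $\varrho=\mathrm{diam}_{[0,T]}$ and $r_0=\|z_0-z^*\|$. With $s=0$ and $x=z^*$, part (a) bounds the error term in (9.1) by $\varrho(r_0+\varrho)/36$. Thus $\varrho^2\le4r_0^2+\varrho(r_0+\varrho)/9$, which gives $\varrho\le3r_0$. Using (9.1) once more,
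$$T\big(G(z_T)-G(z^*)\big)\le\sum_{r<T}\mu_r(z^*)\le3r_0^2 .\qquad∎$$

# 10 Stability along Long Trajectories

## 10.1 A Single Neuron

The next bound does not depend on how often a gate switches. Its induction is modeled on oscillation inequalities for reflected processes [18].

**Lemma 10.1.** *Let $\Theta$ be symmetric with eigenvalues in $[1/\lambda,\lambda]$. Let $g,P,Q,e$ be sequences in $\mathbb R^n$ on $I=[s,t]$ such that*
$$g=\Theta P+e,\qquad\Delta_rP=\mathrm{diag}(\mathbb 1[g_r\ge0])\,\Delta_rQ .$$
*If at most $k$ of the indicators vary over $s\le r<t$, then*
$$\|\Delta_IP\|\le(9\sqrt n\lambda^2)^k\big(\mathrm{diam}_I(Q)+\mathrm{diam}_I(e)\big).$$

*Proof.* Let $\varrho$ be the sum of the two diameters, and let $Z$ be the set of varying indicators. Outside $Z$, each coordinate of $\Delta_IP$ is either zero or the same coordinate of $\Delta_IQ$. So $\|(\Delta_IP)_{Z^c}\|\le\varrho$, which settles $k=0$.

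For $k\ge1$, put $a=(9\sqrt n\lambda^2)^{k-1}$. On any subinterval to which the case $k-1$ applies, including any single step, $g$ changes by at most $(\lambda a+1)\varrho\le2\lambda a\varrho$.

Fix $i\in Z$. Let $r'$ and $r''$ be the first and last times in $(s,t)$ at which its indicator differs from the preceding one. The case $k-1$ applies to $[s,r']$ and to $[r'',t]$. Coordinate $i$ of $g$ changes sign between times $s$ and $r'$, and also between times $r''-1$ and $r''$. Hence $|g_{s,i}|\le2\lambda a\varrho$ and $|g_{t,i}|\le4\lambda a\varrho$.

It follows that the right side of
$$\Theta_{ZZ}(\Delta_IP)_Z=(\Delta_Ig-\Delta_Ie)_Z-\Theta_{ZZ^c}(\Delta_IP)_{Z^c}$$
has norm at most $8\sqrt n\lambda a\varrho$. Since $\|\Theta_{ZZ}^{-1}\|\le\lambda$, the claim follows. ∎

## 10.2 The Whole Network

Let $U_t$, $P_{i,\ell}(t)$ and $Q_{i,\ell}(t)$ be the sums of $u$, $p_{i,\ell}$ and $q_{i,\ell}$ over the steps before time $t$. In particular $P_{i,L+1}=U_i$. Collect all variables into $X=(W,g,h,P,Q,U)$, using the Frobenius norm on matrices. Set
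$$N=nd,\qquad\omega=m^{-0.48},\qquad\Lambda=4\kappa(12\sqrt N)^{N+1}.$$
We work on the events of Section 7, with radius $2\omega$ in Fact 7.1. Call time $T$ *good* if:

- **(G1)** $V_{[0,T]}(X)\le\omega$.
- **(G2)** Each neuron has fewer than $50$ gates that vary over times $0,\dots,T$.
- **(G3)** $\mathrm{len}_I(U)\le\Lambda V_I(U)$ for every $I\subseteq[0,T]$.

**Lemma 10.2** (cancellation). *Suppose $T-1$ is good and $\|\Delta_{T-1}U\|\le M/\sqrt m$. Let $\Pi$ project onto the neurons having a gate that varies over times $0,\dots,T$. Then every $I\subseteq[0,T]$ satisfies*
$$V_I(X)\le MV_I(U),\qquad\|\Delta_Io-K\Delta_IU\|+\|\Pi\Delta_Ig\|\le M\beta V_I(U).$$

*Proof.* Write $\xi_I=V_I(X)$.

**Preliminary bounds.** The last step moves the weights by at most $M/\sqrt m\le\omega$, so all iterates lie in the ball. By the step bounds of Section 7.1, $\|\Delta_rX\|\le M\|\Delta_rU\|$ for $r<T$. Adding the last step to (G1) and (G3) gives
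$$\xi_{[0,T]}\le2\omega,\qquad\mathrm{len}_I(U)\le(\Lambda+1)\xi_I .$$
We apply Lemma 9.1 with $w_r=M\|\Delta_rU\|$ and $H=\lceil C\log(M\Lambda m)\rceil$. This $H$ is polynomially bounded, and the two remainder terms are at most $\xi_I^2$ and $\beta\xi_I$.

By Lemma 9.1(b), the squared diameters of the individual pre-activations over $[0,T]$ sum to at most $M\omega^2$. Lemma 7.3(a) then shows that at most $Mm^{0.7}+M\omega^2m^{1.6}\le m^{3/4}$ neurons have a varying gate. So in each layer the range of $\Pi$ consists of sparse vectors.

**Linearization.** Fix $I$ and write $\Delta=\Delta_I$. Let $\approx$ denote equality up to an error of norm $M\beta\xi_I$. Summing (2.2) over $I$ gives the first two relations below, and the product rule gives the third:
$$\Delta Q_{i,\ell}\approx(W^0_{\ell+1})^\top\Delta P_{i,\ell+1},\qquad\Delta W_\ell\approx\sum_j\Delta P_{j,\ell}(h^0_{j,\ell-1})^\top,\qquad\Delta g_{i,\ell}\approx\Delta W_\ell h^0_{i,\ell-1}+W^0_\ell\Delta h_{i,\ell-1}.\tag{10.1}$$
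To justify the first two, freeze the factor $W$ or $h$ at the left endpoint of $I$. By Lemma 9.1(a), this costs $M\xi_I^2$. Replacing the frozen factor by its initial value costs $M\omega\xi_I$. Both errors are admissible because $\xi_I\le2\omega\le\beta$. The third relation also holds for $\ell=L+1$, with $\Delta W_{L+1}=0$.

The switching gates enter through the residuals
$$b_{i,\ell}=P_{i,\ell}-D^0_{i,\ell}Q_{i,\ell},\qquad c_{i,\ell}=h_{i,\ell}-D^0_{i,\ell}g_{i,\ell}\qquad(\ell\le L).$$
Both lie in the range of $\Pi$, and their increments have norm at most $2\xi_I$. Put $b_{i,L+1}=U_i$. Unrolling (10.1) through the layers yields
$$\Delta Q_{j,a}\approx\sum_{\ell>a}(\Phi^j_{\ell,a})^\top\Delta b_{j,\ell},\qquad\Delta P_{j,a}\approx\sum_{\ell\ge a}(\Psi^j_{\ell,a})^\top\Delta b_{j,\ell},\tag{10.2}$$
$$\Delta g_{i,\ell}\approx\sum_{j,\ell'}\mathcal K^{ij}_{\ell,\ell'}\Delta b_{j,\ell'}+\sum_{a<\ell}\Phi^i_{\ell,a}\Delta c_{i,a}.\tag{10.3}$$
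In each backward or forward pass, an error is multiplied by a single matrix $\Phi$ or $\Psi$. No exponential factor in $L$ arises.

Applying Lemma 7.3(b,c) to (10.2) and (10.3), we obtain for $\ell\le L$
$$\Pi\Delta Q\approx0,\qquad\Pi\Delta g_{i,\ell}\approx\sum_j(\Theta_\ell)_{ij}\Delta b_{j,\ell}\approx\sum_j(\Theta_\ell)_{ij}\Pi\Delta P_{j,\ell},\qquad\Delta o\approx K\Delta U.\tag{10.4}$$

**The residuals are small.** Define $e_{i,\ell}=\Pi\big(g_{i,\ell}-\sum_j(\Theta_\ell)_{ij}P_{j,\ell}\big)$. Since (10.4) holds on every interval, (2.1) gives
$$V_I(e)+V_I(\Pi Q)\le M\beta\xi_I .$$
By (G2) at time $T-1$, Lemma 10.1 applies with $k=50$ to every neuron selected by $\Pi$. Its constant is then polynomial. Square its conclusion, sum over these neurons, and use Lemma 9.1(b). The result is $\Pi\Delta P\approx0$.

By (10.4), we now have $\Delta b_{i,\ell}\approx0$ for $\ell\le L$, and $\Pi\Delta g\approx0$. Each coordinate of $c$ is a 1-Lipschitz function of the same coordinate of $g$, so $\Delta c\approx0$ too.

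Only the terms with $b_{j,L+1}=U_j$ remain in (10.2) and (10.3). Together with (10.1), this gives
$$\|\Delta_IX\|\le M\|\Delta_IU\|+M\beta\xi_I\qquad\text{for every }I.$$
Taking 2-variations, $\xi_I\le MV_I(U)+M\beta\xi_I$. Since $M\beta\le1/2$, the first claim follows. The second follows from $\Delta o\approx K\Delta U$ and $\Pi\Delta g\approx0$. ∎

# 11 Theorem 3: Convergence for Convex Losses

Assume the events of Section 7, together with the Gaussian bound $\|y^0\|\le C\sqrt n\log m$. They hold with probability at least $1-1/m$ and do not depend on $f$.

We prove by induction that every $T$ is good and satisfies $F(W^T)\le F(W^0)$. This is trivial for $T=0$. Assume it for $T-1$. Smoothness gives
$$\|\nabla f(y^{T-1})\|^2\le2\big(F(W^0)-f(y^*)\big)\le\|y^0-y^*\|^2\le M .$$
Hence $\|\Delta_{T-1}U\|\le M/\sqrt m$, and Lemma 10.2 applies.

Use $z$ and $G$ from (8.1), and put $\widetilde U=K^{1/2}U$ and $e=z-\widetilde U$. Then $z_{r+1}=z_r-\nabla G(z_r)+\Delta_re$. Lemma 10.2 and (2.1) give $V_I(e)\le M\beta V_I(\widetilde U)$. So on every interval, including single steps, $V_I(z)$ and $V_I(\widetilde U)$ agree within a factor of two. It follows that
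$$V_I(e)\le M\beta V_I(z),\qquad\mathrm{len}_I(z)\le4\kappa(\Lambda+1)V_I(z).$$
Theorem 5 therefore applies with $\theta=M\beta$ and $H=\lceil\log_2(8\kappa\Lambda)\rceil$. Its condition on $\theta$ holds because $N$ and $H$ are polynomially bounded. In particular, $F$ is non-increasing up to time $T$. We check the three conditions.

- **(G1).** By Theorem 5(a,c), $V_{[0,T]}(U)\le M\|z_0-z^*\|\le M/\sqrt m$. Lemma 10.2 then gives $V_{[0,T]}(X)\le M/\sqrt m\le\omega$.
- **(G2).** If a gate varies by time $T$, its initial pre-activation has absolute value at most
$$\max_{t\le T}\|\Pi\Delta_{[0,t]}g\|\le M\beta/\sqrt m\le m^{-0.55}.$$
By Lemma 7.3(a), each neuron has fewer than $50$ such gates.
- **(G3).** By Theorem 5(b),
$$\mathrm{len}_I(U)\le2\sqrt\kappa\,\mathrm{len}_I(z)\le2\sqrt\kappa\,(12\sqrt N)^{N+1}V_I(z)\le\Lambda V_I(U).$$

None of the polynomials $M$ depends on $T$, so one polynomial width sustains the induction forever.

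Since $\|z_0-z^*\|^2\le\kappa\|y^0-y^*\|^2/\zeta^2$ and $\eta\zeta^2=1/(2\kappa)$, Theorem 5(c) gives
$$F(W^T)-f(y^*)\le\frac{3\|z_0-z^*\|^2}{\eta T}\le\frac{6\kappa^2\|y^0-y^*\|^2}T .$$
Finally, (G1) and (G3) bound the total length of the weight trajectory by $M\Lambda\omega$. Hence the weights converge. ∎
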